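# Nested versus Optimal Rule Ensembles: The Minimax Risk Gap of Forward Selection under Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting builds an additive rule ensemble one rule at a time. Yang, Le Bodic and Boley showed that greedy selection can fall behind the optimal ensemble of the same size by almost half of the initial training risk. We determine how much of this loss any selection method can avoid. For axis-parallel rules and unregularized squared loss, we consider all methods that never discard a rule and are not told the final ensemble size, allowing unlimited computation and refitting of weights. We compare their first $\lfloor ck\rfloor$ rules with the best $k$ rules, for all $k$ at once. With an unrestricted number of inputs, the smallest gap that can be guaranteed is exactly $1/q(c)$ of the initial risk, where $q(c)$ is the size of the smallest online bidding instance with no $c$-competitive strategy. This gap is $1/2$ for $1\le c<(1+\sqrt5)/2$, then $1/3$ until $c$ reaches $2$, and $\Theta((4-c)^{3/2})$ as $c$ increases to $4$. With $d$ inputs and equal ensemble sizes, the best guaranteed fraction of the optimal risk reduction is $\Theta(d^{-\lfloor k/2\rfloor})$ over sizes up to any fixed $k\ge2$, and $2^{-\Theta(d)}$ over all sizes.

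**Keywords:** Rule learning · Forward selection · Approximation gap · Lower bounds · Online bidding

## 1 Introduction

Gradient boosting [6] is a standard way to fit small additive rule ensembles [2,5]. One run produces a nested sequence of models, from which the user picks a suitable compromise between accuracy and size. Global optimization, for example by mixed integer programming (MIP), can instead choose unrelated rules for each size.

Yang, Le Bodic and Boley [8] compared the two approaches. They constructed datasets with initial risk tending to $1$ on which the gap between $k$ greedily selected rules and the best $k$ rules approaches $1/2-1/(4k-2)$. They also used MIP to measure the largest gap along the boosting sequence on real data, and they attribute the gap to greediness. Other work gives spectral guarantees for greedy subset selection [4] and shows that a better boosting objective can reduce the risk considerably [9]. These results concern particular selection methods. They leave open how small the gap can be made by changing the method.

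Nested solutions have been studied for other optimization problems. Bernstein, Disser and Groß [1] obtain a constant competitive ratio under assumptions that include subadditivity, which fails for the risk reduction of rules. Closest to our work, Chrobak, Kenyon, Noga and Young [3] prove that nested solutions for $k$-medians need a size factor of $4$ to match the optimal cost. They use an equivalence with online bidding, a game whose optimal ratio of $4$ is folklore.

In this paper, we determine the whole trade-off between size and gap for rule ensembles under squared loss. Let $\gamma(c)$ be the smallest worst-case gap, relative to the initial risk and maximized over $k$, that a nested method can achieve with $\lfloor ck\rfloor$ rules against the best $k$. With no limit on computation or on the number of inputs, Theorems 1 and 2 give:

| Size factor $c$ | $[1,\frac{1+\sqrt5}{2})$ | $[\frac{1+\sqrt5}{2},2)$ | $2$ | $[3,4)$ | $[4,\infty)$ |
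|---|---|---|---|---|---|
| Gap $\gamma(c)$ | $1/2$ | $1/3$ | $1/4$ | $\Theta((4-c)^{3/2})$ | $0$ |

Thus the constant $1/2$ of [8] is a lower bound for every nested method, even one with 61% more rules, and no larger constant holds for all of them. We take the idea of concatenating optimal solutions along a sequence of bids from [3]. The main new steps are a dataset on which successive improvements each require their own rules, despite arbitrary refitting, and matching bounds on the size of hard bidding instances. Theorem 3 then describes how the best approximation ratio depends on the number of inputs.

Section 2 fixes the setting. Section 3 reduces the gap to online bidding, and Section 4 evaluates it. Section 5 treats the approximation ratio, and Section 6 discusses limitations.

## 2 Background

A dataset $D$ is a finite multiset of pairs $(x,y)\in\mathbb R^d\times\mathbb R$ whose targets are not all zero. A **query** is the indicator function of a box, i.e., of a product of intervals. An **additive rule ensemble** with $k$ rules is a linear combination of $k$ queries. As in [8], there is no separate intercept, so a constant counts as a rule.

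### 2.1 Risk Reduction

The empirical risk is $R(f)=\sum_{(x,y)\in D}(y-f(x))^2/|D|$. The **relative risk reduction** of a finite set $H$ of queries, and its optimum for size $k$, are

$$G(H)=1-\min_{f\in\operatorname{span}H}\frac{R(f)}{R(0)},\qquad G_k^*=\max_{|H|\le k}G(H).$$

The maximum exists because queries select only finitely many subsets of the data.

### 2.2 Forward Selection Paths

A **path** is a sequence of queries $h_1,h_2,\dots$, with repetitions allowed. We write $H_t=\{h_1,\dots,h_t\}$ and $H_0=\emptyset$. Every forward selection method whose choices do not depend on the final size produces a path, whatever its objective or lookahead. Its risk reduction after $t$ steps is at most $G(H_t)$, with equality for corrective weight updates.

For $c\ge1$, the **minimax gap** is

$$\gamma(c)=\sup_D\ \inf_{\text{paths}}\ \sup_{k\ge1}\ \bigl(G_k^*-G(H_{\lfloor ck\rfloor})\bigr),\tag{1}$$

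where $D$ may have any dimension. For $c=1$, the inner supremum corresponds to the maximum risk difference reported in [8, Table 1]. This supremum is essential, since a method that is told $k$ can simply list the best $k$ rules.

The **minimax ratio** is

$$\rho(k,d)=\inf_D\ \sup_{\text{paths}}\ \inf_{1\le t\le k}\ \frac{G(H_t)}{G_t^*},\tag{2}$$

where $D$ has $d$ inputs and $G_1^*>0$. We allow $k=\infty$.

### 2.3 Online Bidding

Let $U$ be a finite set of positive rationals. A set of **bids** $B\subseteq U$ **serves** $u\in U$ with factor $c$ if some $b\in B$ satisfies

$$b\ge u\qquad\text{and}\qquad\sum_{b'\in B,\ b'\le b}b'\le cu .$$

We call $U$ **$c$-feasible** if one set of bids serves all its elements. This is the online bidding game of [3]. Feasibility is invariant under scaling, so we may take $U$ to consist of integers. Let $q(c)$ be the smallest cardinality of a set that is not $c$-feasible, or $\infty$ if there is none. Clearly $q(c)\ge2$, and $q$ is non-decreasing.

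## 3 Matching Bounds on the Minimax Risk Gap

In this section, we prove that $\gamma(c)=1/q(c)$. The lower bound uses heavily repeated data points with target zero, on which the rules of any useful ensemble must cancel.

### 3.1 Anchored Datasets

We arrange the inputs as a matrix $x$ with rows $x_1,\dots,x_K$. Every query factorizes over the rows as $h(x)=\prod_i h^{(i)}(x_i)$. Let $x^{[i]}$ be the matrix obtained from $x$ by setting row $i$ to $\mathbf 0$.

Let $\mu$ be a distribution with positive rational probabilities on a finite set $P$ of matrices without zero rows. The **anchors** are the points of $Z=\{x^{[i]}:x\in P,\ 1\le i\le K\}$. For a positive integer $M$, the **anchored dataset** $D_{\mu,M}$ contains each $x\in P$ with target $1$ and weight $\mu(x)$, and each anchor with target $0$ and weight $M$. Weights are realized by repeating data points. Hence

$$\frac{R(f)}{R(0)}=\sum_{x\in P}\mu(x)(1-f(x))^2+M\sum_{z\in Z}f(z)^2.\tag{3}$$

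We call $f$ **admissible** if it vanishes on $Z$. Let $S(H)$ be the set of $x\in P$ at which some admissible $f\in\operatorname{span}H$ is nonzero. This set grows with $H$.

**Lemma 1.** *The dataset $D_{\mu,M}$ has the following properties.*

1. *For every row vector $w\ne\mathbf 0$ and $0\le r\le K$, we have $G_{r+1}^*\ge\mu\{x:x_i=w\text{ for all }i>r\}$.*
2. *For every $\epsilon>0$ and all sufficiently large $M$, every $H$ satisfies $G(H)\le\mu(S(H))+\epsilon$.*

*Proof.* For the first property, consider the reference ensemble

$$f^\dagger(x)=\Bigl(1-\sum_{i\le r}\mathbb 1(x_i=\mathbf 0)\Bigr)\prod_{i>r}\mathbb 1(x_i=w).$$

It has $r+1$ rules. It is admissible because every anchor has exactly one zero row. On $P$, it is the indicator of the stated set.

For the second property, there are only finitely many spans of queries restricted to $P\cup Z$, so we may fix $H$. A minimizer $f_M$ of (3) has value at most $1$. Thus $f_M$ stays bounded on $P$ and tends to zero on $Z$ as $M\to\infty$. Every limit point is admissible and therefore vanishes on $P\setminus S(H)$. The limit inferior of the minimum of (3) is consequently at least $1-\mu(S(H))$. □

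A small example illustrates the construction. Let $W_d=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$. If a box excludes the origin, then one of its intervals lies strictly on one side of zero. Therefore

$$\text{a box that excludes the origin contains at most one point of }W_d.\tag{4}$$

Take $K=1$ and $P=W_d$. Give one point probability $1/2$ and distribute the rest evenly. Then $G_1^*\ge1/2$ and $G_2^*=1$. If $h_1$ contains the origin, then $S(H_1)=\emptyset$. Otherwise, every admissible combination of $h_1,h_2$ uses only queries that exclude the origin, so $|S(H_2)|\le2$. Every path thus has a gap of at least $1/2-1/(4d-2)-\epsilon$ within its first two steps.

For larger ensembles, we use the differences

$$\partial_ih(x)=h(x^{[i]})-h(x)=\bigl(h^{(i)}(\mathbf 0)-h^{(i)}(x_i)\bigr)\prod_{l\ne i}h^{(l)}(x_l).\tag{5}$$

Every admissible $f=\sum_h\beta_hh$ satisfies

$$\sum_h\beta_h\,\partial_ih(x)=-f(x)\qquad(x\in P,\ 1\le i\le K).\tag{6}$$

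### 3.2 A Dataset with Several Layers

Fix integers $2\le k_1<\dots<k_q$ and $L\ge2$. Put $r_j=k_j-1$ and $K=r_q$. We use binary matrices with $K$ rows and $L^q$ columns.

**Layer** $P_j$ consists of the matrices whose first $r_j$ rows each contain exactly $s_j=L^{j-1}$ ones and whose remaining rows are all ones. Let $\mu_j$ be uniform on $P_j$, and let $\mu=(\mu_1+\dots+\mu_q)/q$. Taking $w$ to be the all-ones row in Lemma 1 gives

$$G^*_{k_j}\ge j/q.\tag{7}$$

We call a tuple $(x^1,\dots,x^q)\in P_1\times\dots\times P_q$ **regular** for $H$ if, for every $h\in H$ and every row $i$, the sequence

$$h^{(i)}(\mathbf 0),\ h^{(i)}(x_i^{j}),\ h^{(i)}(x_i^{j+1}),\ \dots,\ h^{(i)}(x_i^{q})\tag{8}$$

is non-increasing, where $j$ is the first index with $r_j\ge i$.

**Lemma 2.** *If the points $x^j\sim\mu_j$ are independent, then they form a regular tuple for $H$ with probability at least $1-|H|Kq/L$.*

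*Proof.* It suffices to show that each consecutive pair in (8) is an ascent with probability at most $1/L$.

Suppose first that $h^{(i)}(\mathbf 0)=0$. Then $h^{(i)}$ excludes the value zero in some column. It accepts a random row with $s_l$ ones with probability at most $s_l/L^q\le1/L$.

Otherwise, the sequence starts with $1$. On binary rows, $h^{(i)}$ then just requires zeros in some fraction $\nu$ of the columns. It rejects $x_i^l$ with probability at most $s_l\nu$, and it accepts $x_i^{l+1}$ with probability at most $(1-\nu)^{Ls_l}$. By independence, an ascent has probability at most $s_l\nu\,e^{-Ls_l\nu}\le1/L$. □

The next lemma shows that the costs of successively reaching different layers add up.

**Lemma 3.** *Consider a path, times $0=t_0<t_1<\dots<t_p$, and layers $j_1<\dots<j_p$. Suppose that a tuple is regular for $H_{t_p}$ and that $x^{j_a}\in S(H_{t_a})\setminus S(H_{t_{a-1}})$ for $a=1,\dots,p$. Then $t_p\ge r_{j_1}+\dots+r_{j_p}$.*

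*Proof.* Choose an admissible $f_a\in\operatorname{span}H_{t_a}$ with $f_a(x^{j_a})\ne0$. For $b>a$, we have $x^{j_b}\notin S(H_{t_a})$, so $f_a(x^{j_b})=0$.

Fix a row $i$ and let $I_i=\{a:r_{j_a}\ge i\}$. The vectors $(f_a(x^{j_b}))_{b\in I_i}$ with $a\in I_i$ form a triangular matrix with nonzero diagonal. By (6), they lie in the span of the vectors $(\partial_ih(x^{j_b}))_{b\in I_i}$ with $h\in H_{t_p}$. Hence the set

$$C_i=\{h\in H_{t_p}:\partial_ih(x^{j_b})\ne0\text{ for some }b\in I_i\}$$

has at least $|I_i|$ elements.

These sets are pairwise disjoint. Indeed, let $i\le r_j$ and $\partial_ih(x^j)\ne0$. By (5) and regularity, $i$ is the only row of $x^j$ that $h$ rejects. Now suppose that $h$ belongs to $C_i$ through $x^j$ and to $C_{i'}$ through $x^l$, where $j\le l$. By regularity, $h$ also rejects row $i$ of $x^l$, so $i=i'$.

It follows that $t_p\ge\sum_i|C_i|\ge\sum_i|I_i|=\sum_a r_{j_a}$. □

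### 3.3 The Value of the Gap

We can now translate in both directions between paths and sets of bids.

**Theorem 1.** *For every $c\ge1$, the minimax gap (1) is $\gamma(c)=1/q(c)$, where $1/\infty=0$. The lower bound already holds for binary inputs and noiseless targets in $\{0,1\}$.*

*Proof.* For the upper bound, fix a dataset and an integer $q$ with $2\le q\le q(c)$. For $1\le j<q$, let $k_j$ be the least size with $G_{k_j}^*>j/q$, if there is one. There are fewer than $q(c)$ such sizes, so some set of bids $B$ serves them all. Let the path list an optimal ensemble of each size $b\in B$, in increasing order, and continue arbitrarily.

If $G_k^*\le1/q$, the gap at $k$ is at most $1/q$. Otherwise $j/q<G_k^*\le(j+1)/q$ for some $1\le j<q$, and $k_j\le k$. By time $\lfloor ck_j\rfloor$, the path contains an optimal ensemble of size at least $k_j$. Thus $G(H_{\lfloor ck\rfloor})>j/q$, and the gap is again at most $1/q$. This proves $\gamma(c)\le1/q(c)$. Also $\gamma(c)\ge0$, because $G_k^*=\max_HG(H)$ for large $k$.

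For the lower bound, let $q=q(c)<\infty$, and let $U=\{k_1<\dots<k_q\}$ be a set that is not $c$-feasible. There are finitely many sets of bids, so $U$ is not $c'$-feasible for some $c'>c$. Scale $U$ so that its elements are integers with

$$k_j-1\ge(c/c')\,k_j\qquad(1\le j\le q).\tag{9}$$

Given $0<\epsilon<1$, put $T=\lfloor ck_q\rfloor$ and $\delta=\epsilon/(qT+1)$. Take the layered dataset with $L>TKq/\delta^q$, and choose $M$ as in Lemma 1.

Consider any path and write $\pi_j(t)=\mu_j(S(H_t))$. There are at most $qT$ values $\pi_j(t)$ with $1\le t\le T$. Hence some interval $(\theta,\theta+\delta]\subseteq(0,\epsilon]$ contains none of them. Let $J(t)$ be the largest $j$ with $\pi_j(t)>\theta$, or $0$ if there is none. The function $J$ is non-decreasing. Let $j_1<\dots<j_p$ be its positive values up to time $T$, first attained at times $t_1<\dots<t_p$, and put $t_0=0$.

By the choice of $\theta$, we have $\pi_{j_a}(t_a)>\theta+\delta$ and $\pi_{j_a}(t_{a-1})\le\theta$. Independent points $x^j\sim\mu_j$ therefore satisfy all the membership conditions of Lemma 3 with probability at least $\delta^q$. By Lemma 2, some such tuple is also regular for $H_T$. Applying Lemma 3 to each initial segment and using (9), we obtain

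$$k_{j_1}+\dots+k_{j_a}\le(c'/c)\,t_a\qquad(1\le a\le p).\tag{10}$$

The bids $\{k_{j_1},\dots,k_{j_p}\}$ fail to serve some $k_j\in U$ with factor $c'$. Put $t=\lfloor ck_j\rfloor$. If $J(t)=j_a\ge j$, then $t_a\le ck_j$, and (10) would show that $k_j$ is served. Thus $J(t)<j$, which gives $\mu(S(H_t))\le(j-1)/q+\epsilon$. By Lemma 1 and (7),

$$G^*_{k_j}-G(H_t)\ge1/q-2\epsilon .$$

The dataset does not depend on the path, and $\epsilon$ is arbitrary. □

For $c=1$, the optimal method is simple: start the path with the smallest optimal ensemble that removes more than half of the risk, if one exists. The upper bound is a guarantee for this method only, and not for greedy boosting.

## 4 Evaluation of the Risk Gap via Online Bidding

It remains to find the size of the smallest hard bidding instance. The standard lower bound [3] shows that $q(c)$ is finite for $c<4$. We first make that argument quantitative.

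**Lemma 4.** *For $0<\eta\le1$, we have $q(4-\eta)\le164\,\eta^{-3/2}$.*

*Proof.* Let $\ell=\lceil8/\eta\rceil\le9/\eta$ and $\alpha=1+1/\ell$. Then $(4-\eta)\alpha\le\kappa:=4-\eta/2$. Suppose that $U=\{1,\alpha,\dots,\alpha^J\}$ is served with factor $4-\eta$ by bids $b_1<\dots<b_p=\alpha^J$. Write $\sigma_i=b_1+\dots+b_i$ and $\sigma_0=0$. Serving $1$ requires $\sigma_1\le4$, and serving $\alpha b_i$ requires

$$\sigma_{i+1}\le\kappa(\sigma_i-\sigma_{i-1})\qquad(1\le i<p).$$

In particular, $\sigma_p\le4^p$.

The numbers $w_i=\sigma_i\kappa^{-i/2}$ satisfy $w_{i+1}+w_{i-1}\le\sqrt\kappa\,w_i$. For $p\ge2$, multiply by $\sin(\pi i/p)$ and sum over $1\le i<p$. Dropping the nonnegative term containing $w_p$ gives

$$2\cos(\pi/p)\sum_{i=1}^{p-1}w_i\sin(\pi i/p)\le\sqrt\kappa\sum_{i=1}^{p-1}w_i\sin(\pi i/p).$$

Thus $4\sin^2(\pi/p)\ge\eta/2$ and $p\le9/\sqrt\eta$. The last bound also holds for $p=1$.

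Since $\alpha^\ell\ge2$ and $\alpha^J\le4^p$, we get $J\le2p\ell\le162\,\eta^{-3/2}$. The first integer $J$ above this bound yields an infeasible set of the claimed size. □

For the converse, we construct bids whose growth factor is slightly above $2$. If no element of $U$ lies just above the current bid, we can afford to keep this factor. Otherwise we lower it a little. An area argument, as in the proof of the Poincaré recurrence theorem, shows that for some starting point the factor never falls below $2$.

**Lemma 5.** *For $0<\eta\le1$, we have $q(4-\eta)\ge\eta^{-3/2}/30$.*

*Proof.* Let $U$ be a set of $q<\eta^{-3/2}/30$ positive integers. The set

$$E=\{\xi\in\mathbb R:U\cap(e^\xi,(1+2\eta)e^\xi)\ne\emptyset\}$$

has length at most $q\ln(1+2\eta)\le2q\eta$. On the strip $\mathbb R\times[2,2+2\sqrt\eta]$, define

$$\Phi(\xi,\tau)=(\xi+\ln\tau',\tau'),\qquad\tau'=\tau-5\eta\,\mathbb 1(\xi\in E),$$

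provided that $\tau'\ge2$. If $\tau'<2$, the orbit stops. The map $\Phi$ is a composition of two shears, so it is injective and preserves area.

Consider the starting set $A=[-\ln2,0)\times[2+\sqrt\eta,2+2\sqrt\eta]$, which has area $\sqrt\eta\ln2$. Every step increases $\xi$ by at least $\ln2$, so no orbit returns to $A$. By injectivity, the images $A,\Phi(A),\Phi^2(A),\dots$, taken where defined, are pairwise disjoint. Let $v$ be the number of states with $\xi\in E$ on the orbit of a starting point. Then

$$\int_Av\ \le\ \operatorname{area}\bigl(E\times[2,2+2\sqrt\eta]\bigr)\le4q\eta^{3/2}<\frac{\ln2}{5}.$$

An orbit from $A$ that stops has $5\eta v>\sqrt\eta$. If all of them stopped, the integral would be at least $(\ln2)/5$. Hence some orbit $(\xi_i,\tau_i)_{i\ge0}$ is infinite.

Put $a_i=e^{\xi_i}$. Then $a_0<1$ and $a_{i+1}=\tau_{i+1}a_i$, and the factors $\tau_i$ are non-increasing. Summing a geometric series gives

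$$\frac{a_0+\dots+a_{i+1}}{a_i}\le\frac{\tau_i}{\tau_i-1}+\tau_{i+1}=4+\frac{(\tau_i-2)^2}{\tau_i-1}-5\eta\,\mathbb 1(\xi_i\in E)\le4+4\eta-5\eta\,\mathbb 1(\xi_i\in E).$$

For $u\in U$, choose $i$ with $a_i<u\le a_{i+1}$. If $\xi_i\in E$, then $a_0+\dots+a_{i+1}\le(4-\eta)u$ follows directly. Otherwise $u\ge(1+2\eta)a_i$, and the same bound follows from $4+4\eta\le(4-\eta)(1+2\eta)$.

Finally, round every $a_i$ down to an element of $U$, omitting duplicates and values below $\min U$. The rounded value of $a_{i+1}$ is still at least $u$, and the sum of the bids up to it does not increase. Thus $U$ is $(4-\eta)$-feasible. □

Together with elementary calculations for small sets, these lemmas give the following values.

**Theorem 2.** *Let $\varphi=(1+\sqrt5)/2$. The minimax gap (1) equals $1/2$ for $1\le c<\varphi$, equals $1/3$ for $\varphi\le c<2$, equals $1/4$ at $c=2$, and vanishes for $c\ge4$. For $3\le c<4$,*

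$$\frac{(4-c)^{3/2}}{164}\le\gamma(c)\le30\,(4-c)^{3/2}.$$

*Proof.* By Theorem 1, it suffices to evaluate $q(c)$. A set of bids must contain $\max U$. Hence $\{a<b\}$ is infeasible exactly if $b/a>c$ and $1+a/b>c$. Such a pair exists exactly if $c<\varphi$.

The set $\{1,2,3\}$ is infeasible for $c<2$. Omitting $1$ costs at least $2$ at $u=1$. The bids $\{1,3\}$ cost $4$ at $u=2$, and all three bids cost $6$ at $u=3$.

Every set $\{a<b<e\}$ is $2$-feasible. If $b\le2a$, bid $\{b,e\}$. If $a+b\le e$, bid all three. In the remaining case, bid $\{a,e\}$, for which $a+e<2a+b<2b$.

The set $\{3,7,12,17\}$ is not $2$-feasible. If the smallest omitted element is $3$, $7$ or $12$, serving it costs at least $7$, $15$ or $27$, respectively. If nothing is omitted, serving $17$ costs $39$.

The bounds for $3\le c<4$ follow from Lemmas 4 and 5. By monotonicity, Lemma 5 also recovers the known fact that $q(c)=\infty$ for $c\ge4$. □

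## 5 Bounds on the Approximation Ratio with $d$ Inputs

The datasets of Section 3.2 have very many inputs. We now fix their number and study the ratio (2).

### 5.1 A Limit for All Paths

**Lemma 6.** *For $2\le k\le d+1$ and $m=2\lfloor d/(k-1)\rfloor$, we have $\rho(k,d)\le2^km^{-\lfloor k/2\rfloor}$.*

*Proof.* Take $K=k-1$ rows of length $m/2$, and keep any remaining inputs constant. Let $\mu$ be uniform on $P=(W_{m/2})^K$, so that $|P|=m^K$. By Lemma 1, for any $\epsilon>0$ and large $M$,

$$G_t^*\ge m^{t-1-K}\quad(1\le t\le k),\qquad G(H)\le|S(H)|\,m^{-K}+\epsilon .$$

Since $\epsilon$ is arbitrary, it suffices to find, for every path, a time $1\le t\le k$ with

$$|S(H_t)|/m^{t-1}\le2^km^{-\lfloor k/2\rfloor}.\tag{11}$$

Call row $i$ **free** at $x\in P$ if every $h\in H_k$ that covers $x$ has $h^{(i)}(\mathbf 0)=1$. The **level** of $x$ is its number of free rows. Group the covered points of $P$ according to which queries of $H_k$ cover them. There are fewer than $2^k$ groups. Points in one group have the same free rows, and by (4) they agree on all other rows. Thus at most $2^km^r$ covered points have level at most $r$. Note that all points of $S(H_t)$ are covered for $t\le k$.

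If $S(H_1)=\emptyset$, then (11) holds at $t=1$. Otherwise $h_1$ covers a point of $P$ and no anchor. Then $h_1^{(i)}(\mathbf 0)=0$ for every $i$, so $S(H_1)$ is a single point of level $0$.

Let $r$ be the largest level in $S(H_k)$. At $t=k$, the left side of (11) is at most $2^km^{-(K-r)}$. We are done unless $K-r<\lfloor k/2\rfloor$, which implies $r\ge\lfloor k/2\rfloor\ge1$.

In that case, let $T\ge2$ be the first time at which $S(H_T)$ contains a point $x$ of level $r$. Let $x'\in S(H_{T-1})$ have the largest level $r'<r$. Choose an admissible $f'=\sum_{h\in H_T}\beta_hh$ that uses only $H_{T-1}$ and has $f'(x')=1$. Since $x\notin S(H_{T-1})$, we have $f'(x)=0$.

For $z\in\{x,x'\}$ and each row $i$ that is free at $z$, define

$$C_0(z)=\{h\in H_T:h(z)=1\},\qquad C_i(z)=\{h\in H_T:\partial_ih(z)=1\}.$$

For fixed $z$, these classes are disjoint, since a member of $C_i(z)$ rejects exactly row $i$ of $z$. Freeness excludes $\partial_ih(z)=-1$. By (6), the weights of any admissible $f\in\operatorname{span}H_T$ therefore sum to $f(z)$ on $C_0(z)$ and to $-f(z)$ on each $C_i(z)$. We now count queries of three kinds.

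1. The $r+1$ classes at $x$ are nonempty, because $x\in S(H_T)$. The weights $\beta_h$ sum to zero on each class, so each contains a query with $\beta_h\ge0$.
2. Each of the $r'$ classes $C_i(x')$ with $i\ne0$ contains a query with $\beta_h<0$.
3. The query $h_1$ is in none of these classes, because all their members cover an anchor. For $C_0(x)$, this uses $r\ge1$.

Hence $T\ge r+r'+2$. At $t=T-1$, the left side of (11) is at most $2^km^{r'}/m^{r+r'}=2^km^{-r}$, which proves (11). □

### 5.2 Paths with a Matching Guarantee

To compare optimal ensembles of different sizes, we restrict a large ensemble to a box on which most of its queries are constant. We use a recursive slab decomposition, a standard tool for boxes (see, e.g., [7]).

Let $N(m,d)$ be the number of $z\in\mathbb Z^d$ with $\|z\|_1\le m$, so that $N(-1,d)=0$. Fixing $z_1$ gives

$$N(m,d)=N(m,d-1)+2\sum_{s=0}^{m-1}N(s,d-1).\tag{12}$$

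Without changing any query on the data, we may assume that the boxes are **generic**: they have the form $\prod_l[a_l,b_l)$, with finite endpoints that are distinct in each coordinate.

**Lemma 7.** *Let $m\ge0$ and $\Delta\ge1$ be integers. For any $m\Delta$ or fewer generic queries, $\mathbb R^d$ can be partitioned into at most $N(m,d)$ boxes, called cells, on each of which all but at most $d(\Delta-1)$ queries are constant. If $\Delta=1$, at most $N(m-1,d)$ cells are covered by a query.*

*Proof.* We use induction on $d$. The cases $d=0$ and $m=0$ are trivial. Add queries until there are exactly $m\Delta$, and let $u_1<\dots<u_{2m\Delta}$ be their endpoints in the first coordinate. Cut at $u_{s\Delta}$ and at $u_{2m\Delta+1-s\Delta}$ for $s=1,\dots,m$. This gives $2m+1$ half-open slabs.

In each slab, set aside the at most $\Delta-1$ boxes with an endpoint in its interior. Every other box misses the slab or spans it in the first coordinate. A slab with $s\le m$ cuts on one side is spanned by at most $s\Delta$ boxes. Apply the induction hypothesis with parameter $s$ to their cross-sections.

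The central slab has $s=m$, and each $s<m$ occurs twice. Both counts now follow from (12). □

**Lemma 8.** *For every dataset with $d$ inputs and all integers $1\le b\le t$,*

$$G_t^*\le2N(t-b,d)\,G_b^*\qquad\text{and}\qquad G_{4b}^*\le N(4d,d)\,G_b^*.$$

*Proof.* Let $f$ be an optimal ensemble of the larger size. For $Q\subseteq\mathbb R^d$, put

$$\Gamma(Q)=1-\frac{R(f\mathbb 1_Q)}{R(0)}=\frac{\sum_{(x,y)\in D,\ x\in Q}\bigl(y^2-(y-f(x))^2\bigr)}{\sum_{(x,y)\in D}y^2}.$$

This function is additive over disjoint sets, and $\Gamma(\mathbb R^d)$ is the risk reduction of $f$. Suppose that $f$ agrees on a box $Q$ with an ensemble of $b$ rules. Intersecting those rules with $Q$ shows that $\Gamma(Q)\le G_b^*$. It therefore suffices to partition space into few such boxes.

For the first inequality, let $V$ be the union of the first $t-b$ boxes of $f$. Lemma 7 with $\Delta=1$ partitions the complement of $V$ into at most $N(t-b,d)$ cells. On these cells only the other $b$ rules contribute. Next, apply the lemma to the first $t-b+1$ boxes. This partitions $V$ into at most $N(t-b,d)$ covered cells, on each of which $f$ is a constant plus $b-1$ rules.

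For the second inequality, take $m=4d$ and $\Delta=\lceil b/d\rceil$. Then $m\Delta\ge4b$ and $d(\Delta-1)\le b-1$. On every cell, $f$ is again a constant plus at most $b-1$ rules. □

**Theorem 3.** *For all $k\ge2$ and $d\ge1$, the minimax ratio (2) satisfies*

$$\rho(k,d)\ge\tfrac12(2d+1)^{-\lfloor k/2\rfloor}\qquad\text{and}\qquad\rho(\infty,d)\ge25^{-d}.$$

*For every fixed $k\ge2$, we have $\rho(k,d)=\Theta(d^{-\lfloor k/2\rfloor})$ as $d\to\infty$. For $d\ge3$, we have $\rho(\infty,d)\le2\,(2/3)^{\lfloor d/3\rfloor/2}$, so that $\rho(\infty,d)=2^{-\Theta(d)}$.*

*Proof.* For the first bound, list the best single rule and then an optimal ensemble of size $b=\lceil k/2\rceil$. The ratio is at least $G_1^*/G_b^*$ at times $t\le b$, and at least $G_b^*/G_k^*$ at times $b<t\le k$. By Lemma 8, both quantities are at least $1/(2N(\lfloor k/2\rfloor,d))$. Moreover $N(m,d)\le(2d+1)^m$, since each counted vector is a sum of $m$ elements of $W_d\cup\{\mathbf 0\}$.

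For the second bound, list optimal ensembles of sizes $1,2,4,\dots$. For each $t$, there is a power of two $b$ with $2b-1\le t<4b-1$. The ensemble of size $b$ is complete by time $t$, so Lemma 8 gives

$$\frac{G(H_t)}{G_t^*}\ge\frac{G_b^*}{G_{4b}^*}\ge\frac1{N(4d,d)}.$$

Here $N(4d,d)\le2^d\binom{5d}{d}\le(2\cdot5^5/4^4)^d<25^d$.

The upper bound for fixed $k$ is Lemma 6. Finally, take $k=\lfloor d/3\rfloor+1$ in that lemma. Then $m\ge6$, and $\rho(\infty,d)\le2^k6^{-(k-1)/2}=2\,(2/3)^{(k-1)/2}$. □

## 6 Conclusion

Under squared loss, a worst-case gap of one half is unavoidable for any method that produces nested rule ensembles, and a suitable nested method attains it. Improving the selection objective therefore cannot remove the gap found in [8]. Extra rules lower the worst-case gap only once the size factor reaches the golden ratio, and the gap then vanishes with exponent $3/2$ at factor four. For a fixed number of inputs, some path always retains a constant fraction of the optimal risk reduction, but the best such constant decays exponentially with the dimension.

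These are worst-case statements about unregularized training risk. The lower bounds use repeated data points and long rules, and the optimal paths require exact solutions of the global problem. We have not determined the minimax gap in a fixed dimension, including the univariate setting of [8], or a closed form for $q(c)$ at every $c$. Other losses and polynomial-time methods also remain to be studied.
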